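# Lossless Sparse Online-to-Batch Conversion for Nonsmooth Losses with Logarithmic Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study sparse online-to-batch conversion in Stochastic Composite Optimization (SCO) when the loss is convex and $G$-Lipschitz in the Euclidean norm, with no smoothness. Given any approximate solution, our conversion solves one randomly tilted convex program, exactly, on $n$ fresh examples. With probability $1-\delta$, the expected objective does not increase, and at the output it has a subgradient of sup-norm at most $\varepsilon$. For an $\ell_1$ penalty of weight $\beta>\varepsilon$, the output is therefore an *exact* minimizer of the expected objective after each coordinate's penalty weight is changed by at most $\varepsilon$. For every such loss and every separable convex regularizer in dimension $d$, it suffices that $n=\mathcal O(G^2\log(2d/\delta)/\varepsilon^2+G^3/(\varepsilon\max\{\varepsilon,\beta\}^2))$, with $\beta=0$ if there is no $\ell_1$ term. For linear prediction losses the second term disappears and the regularizer need not be separable. The first term is optimal up to a constant when $\delta\le\min\{1/8,1/d\}$. We do not know whether the second term is necessary.

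**Index Terms**—Sparse learning, stochastic composite optimization, online-to-batch conversion, nonsmooth optimization

## 1 Introduction

SCO methods use independent examples from an unknown distribution $\mathcal P$ to solve

$$\min_{w\in\mathbb R^d}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_{z\sim\mathcal P}f(w,z). \tag{1}$$

In sparse learning, $\Psi$ contains a term $\beta\|w\|_1$ that makes the minimizer $w_*$ sparse. A small objective gap does not transfer this property to an approximate solution. In particular, an average of sparse iterates can be dense.

Zhang et al. [1] proposed a two-phase remedy: compute an accurate point $\bar w$, and then convert it into a sparse point $\widetilde w$ by one long proximal gradient step. Their analysis needs a smooth loss, and they leave the nonsmooth case open. Moreover, their theorems bound only the objective. They do not relate the zeros of $\widetilde w$ to those of any solution of (1).

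The quantity that provides such a relation is the optimality residual

$$\operatorname{Res}(w)=\min\{\|r\|_\infty : r\in\partial\phi(w)\}.$$

If $\operatorname{Res}(w)\le\varepsilon<\beta$, then $w$ exactly solves (1) with $\beta\|w\|_1$ replaced by $\sum_j\beta_j|w_j|$, for some $\beta_j\in[\beta-\varepsilon,\beta+\varepsilon]$. Its support, signs and values are those that a learner with infinite data would obtain for these weights.

For nonsmooth losses this is a demanding goal. The residual is discontinuous, so proximity to $w_*$ does not control it. Empirical subdifferentials also fail to converge uniformly, even in the plane [13].

We show that the goal can be reached without any increase of the objective, from a batch whose size is logarithmic in $d$. We assume that the losses are convex and $G$-Lipschitz, that $\phi$ is bounded below, and that the batch problem is solved exactly.

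- **Arbitrary losses.** For separable $\Psi$, $\mathcal O(G^2\log(2d/\delta)/\varepsilon^2+G^3/\varepsilon^3)$ examples suffice. With an $\ell_1$ penalty, the first term alone suffices once $\varepsilon\le\beta^2/G$ (Theorem 1).
- **Arbitrary regularizers.** For any closed convex $\Psi$, the batch size is controlled by the Gaussian width of the subgradients of a *single* loss. For hinge, absolute and quantile losses this gives $\mathcal O(G^2\log(2d/\delta)/\varepsilon^2)$ (Theorem 2).
- **A complete scheme.** For $\lambda$-strongly convex $\Psi$, these guarantees hold together with the objective gap $\mathcal O(G^2\log(2/\delta)/\lambda T)$ after $T$ online steps. The batch size does not depend on $T$ or $\lambda$ (Theorem 3).

## 2 Related Work

### 2.1 Stochastic Composite Optimization and Sparse Online Learning

Truncated gradient [2], FOBOS [3] and regularized dual averaging [4], [5] produce sparse iterates by thresholding. For strongly convex objectives with bounded subgradients, weighted averaging has objective gap $\mathcal O(\log(1/\delta)/\lambda T)$ [6], but it need not preserve sparsity. Several stochastic methods identify the optimal support or active set [7], [8], [9]. Those results assume smoothness and a nondegeneracy condition at $w_*$. Our residual bounds assume neither.

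### 2.2 Stationary Points of Nonsmooth Risks

Foster et al. [10] bound the sample complexity of making the gradient small for smooth convex risks. Without smoothness, graphical convergence [11] gives a point that is *near* a point of small residual. Uniform convergence of subdifferentials holds under VC-type assumptions [12], and it fails in general [13].

The closest work is by Areces, Duchi and Sommers. In [14] they pose the problem of making the Euclidean residual small, give a consistent procedure, and report that some dependence on the dimension is unavoidable. Their sequel [15] uses random tilts to find stationary points, and that idea should be credited to them. We do not use their results, and we claim no improvement for the Euclidean residual. To our knowledge, a bound logarithmic in $d$ for arbitrary convex Lipschitz losses is new, as is its combination with a guarantee that the objective does not increase.

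Several of our tools have earlier sources. Penalizing the unsquared distance to a reference point is Ekeland's device [16]. The change of variables for a tilted minimizer comes from private learning [17], [18]. Deriving generalization from moments over blocks of examples follows Dwork et al. [19]. The quantity $\nu$ below is a form of the degrees of freedom of the lasso [20].

## 3 Preliminary and Notation

**Notations and Assumptions.** We write $|\cdot|$ for the Euclidean norm and $\zeta$ for a standard Gaussian vector in $\mathbb R^d$. We assume throughout that:

- $f(w,z)$ is measurable in $z$ and satisfies $\mathbb E|f(0,z)|<\infty$;
- each $f(\cdot,z)$ is convex and $G$-Lipschitz on $\mathbb R^d$ with respect to $|\cdot|$;
- $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $\inf\phi>-\infty$.

Constraints and ridge terms are placed in $\Psi$. The *elastic net* is $\Psi(w)=\beta\|w\|_1+\frac\lambda2|w|^2$ with $\beta,\lambda\ge0$.

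We fix a norm $\|\cdot\|\ge|\cdot|$ with dual norm $\|\cdot\|_*$, and a number $\omega\ge\mathbb E\|\zeta\|_*$. The main case is the $\ell_1$ norm, for which we take $\omega=\sqrt{2\log(2d)}$. For $0<\varepsilon\le G$ and $0<\delta<1$, put

$$L=\log(8/\delta),\qquad \Lambda=\omega+\sqrt{2L},\qquad \sigma=\frac{\varepsilon}{8\Lambda}.$$

The letter $C$ denotes a sufficiently large absolute constant.

**Definitions.** Let $\operatorname{Res}(w)=\min\{\|r\|_*:r\in\partial\phi(w)\}$, with $\min\emptyset=\infty$. We call $\widetilde w$ a *lossless $\varepsilon$-conversion* of $\bar w$ if

$$\phi(\widetilde w)\le\phi(\bar w)\qquad\text{and}\qquad\operatorname{Res}(\widetilde w)\le\varepsilon .$$

**Goal.** We seek such a conversion from few examples. The next lemma explains what it provides.

**Lemma 1.** *Let $w\in\operatorname{dom}\Psi$.*

*(i) $\operatorname{Res}(w)\le\varepsilon$ if and only if $\phi(w')\ge\phi(w)-\varepsilon\|w'-w\|$ for all $w'$.*

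*(ii) For the elastic net and the $\ell_1$ norm, suppose $\operatorname{Res}(w)\le\varepsilon<\beta$. Then $w$ minimizes $x\mapsto F(x)+\frac\lambda2|x|^2+\sum_j\beta_j|x_j|$ for some $\beta_j\in[\beta-\varepsilon,\beta+\varepsilon]$. Moreover, $w$ has at most $G^2/(\beta-\varepsilon)^2$ nonzero entries.*

*Proof.* Part (i) is the subdifferential sum rule for $\phi+\varepsilon\|\cdot-w\|$. For (ii), write $g+\lambda w+\beta s=r$, where $g\in\partial F(w)$, $s\in\partial\|w\|_1$ and $\|r\|_\infty\le\varepsilon$. Take $\beta_j=\beta-s_jr_j$ if $w_j\ne0$, and $\beta_j=\beta+\varepsilon$ otherwise. In the first case $g_j+\lambda w_j+\beta_js_j=0$, and in the second $|g_j|\le\beta_j$. These are the required optimality conditions. On the support, $|g_j|=\lambda|w_j|+\beta_j\ge\beta-\varepsilon$, while $|g|\le G$. □

## 4 A Conversion Scheme for Sparse Learning without Smoothness

The conversion is given in Algorithm 1. It first moves $\bar w$, without using data, to an anchor $c$ at which $\Psi$ has a short subgradient. It then solves a tilted batch problem that penalizes the distance to $c$. The tilt limits the influence of most examples. The penalty pays for the tilt and, in the separable case, leaves only a few coordinates free to overfit.

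---

**Algorithm 1.** Anchored and Tilted Conversion

1. **Input:** $\bar w\in\operatorname{dom}\Psi$, parameters $\varepsilon,\delta$, and i.i.d. examples $S=(z_1,\dots,z_n)$ independent of $\bar w$.
2. Compute $c\in\arg\min_w\ \Psi(w)+2G|w-\bar w|$.
3. Draw $\xi\sim\mathcal N(0,\sigma^2I)$ independently.
4. Compute
$$\widetilde w\in\arg\min_w\ \frac1n\sum_{i=1}^nf(w,z_i)+\Psi(w)+\frac\varepsilon2\|w-c\|-\langle\xi,w\rangle. \tag{2}$$
5. **Return:** $\widetilde w$, or $\bar w$ if (2) has no minimizer.

---

For the hinge loss with the elastic net and the $\ell_1$ norm, (2) is a linear or quadratic program.

The anchor exists because $\Psi(w)\ge\inf\phi-F(\bar w)-G|w-\bar w|$, which makes the objective in Step 2 coercive. Comparing $c$ with $\bar w$, and using the optimality condition at $c$, gives

$$\phi(c)\le\phi(\bar w),\qquad\text{and some } s\in\partial\Psi(c)\text{ has }|s|\le2G. \tag{3}$$

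We condition on $\bar w$, so $c$ is fixed from now on.

### 4.1 Sparse Learning with Arbitrary Lipschitz Losses

**Theorem 1.** *Let $\|\cdot\|$ be the $\ell_1$ norm and let $\Psi(w)=\sum_j\psi_j(w_j)$. Let either $\beta=0$, or $\beta>0$ with $[-\beta,\beta]\subseteq\partial\psi_j(0)$ for every $j$. If*

$$n\ge C\left(\frac{G^2\log(2d/\delta)}{\varepsilon^2}+\frac G\varepsilon\min\Big\{d,\ \frac{G^2}{\max\{\varepsilon,\beta\}^2}\Big\}\right),$$

*then Algorithm 1 returns a lossless $\varepsilon$-conversion of $\bar w$ with probability at least $1-\delta$.*

The proof uses four lemmas, which hold for every $\Psi$ and every norm allowed in Section 3. They concern a smoothed problem, but their bounds do not depend on the amount of smoothing.

For $\tau>0$, define

$$f_\tau(w,z)=\mathbb E_\zeta f(w+\tau\zeta,z),\qquad R(w)=\Psi(w)+\frac\varepsilon2\|w-c\|+\frac\tau2|w-c|^2 .$$

Each $f_\tau(\cdot,z)$ is convex, $G$-Lipschitz and twice continuously differentiable with bounded Hessian. Also $|f_\tau-f|\le G\tau\sqrt d$. Let $F_\tau$ and $\widehat F_\tau$ be the expectation and the sample average of $f_\tau$, and let $\phi_\tau=F_\tau+\Psi$.

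Since $R$ is strongly convex, the map $w(v)=\nabla R^*(v)$ is Lipschitz, and $x=w(v)$ if and only if $v\in\partial R(x)$. Its derivative $Q(v)$ exists and is symmetric positive semidefinite almost everywhere. We set $Q=0$ elsewhere. Neither $w(\cdot)$ nor $Q$ depends on $S$. Put

$$g_i=\nabla f_\tau(w(v),z_i),\qquad A_i=\frac1nQ^{1/2}\,\nabla^2f_\tau(w(v),z_i)\,Q^{1/2},\qquad A=\sum_iA_i,$$

and define the degrees of freedom

$$\nu=\operatorname{tr}\big((I+A)^{-1}A\big)\le\operatorname{rank}Q. \tag{4}$$

All these quantities are functions of $v$. Let $p$ be the density of $\xi$.

**Lemma 2.** *Fix $S$ and weights $a\in[0,\infty)^n$. The map $M_a(v)=v+\frac1n\sum_ia_ig_i$ is a bijection of $\mathbb R^d$, and every Borel function $k\ge0$ satisfies*

$$\int k(M_a(v))\det\Big(I+\sum_ia_iA_i\Big)\,dv=\int k(x)\,dx. \tag{5}$$

*In particular, $\pi_a(v)=p(M_a(v))\det(I+\sum_ia_iA_i)$ is the density of $M_a^{-1}(\xi)$.*

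*Proof.* If $M_a(v)=x$, then $w(v)$ is the unique minimizer of $R+\frac1n\sum_ia_if_\tau(\cdot,z_i)-\langle x,\cdot\rangle$. This determines the $g_i$, and hence $v$. Conversely, the optimality condition at that minimizer supplies a solution $v$. So $M_a$ is bijective.

The map is Lipschitz. By the chain rule and the identity $\det(I+BQ)=\det(I+Q^{1/2}BQ^{1/2})$, its Jacobian determinant is $\det(I+\sum_ia_iA_i)$ almost everywhere. The area formula [24] gives (5). □

From now on, probabilities refer to $S\sim\mathcal P^n$ and $v=M_{\mathbf 1}^{-1}(\xi)$, where $\mathbf 1=(1,\dots,1)$. Thus

$$\xi=v+\nabla\widehat F_\tau(w(v)), \tag{6}$$

and $w(v)$ minimizes $\widehat F_\tau+R-\langle\xi,\cdot\rangle$.

Removing one example can shrink the determinant by an arbitrarily large factor. The next lemma shows that, in total, this costs only $\nu$ examples. For an index set $J$, write

$$D_J=\frac{\det(I+\sum_{i\notin J}A_i)}{\det(I+A)}.$$

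**Lemma 3.** *For $y_1,\dots,y_n\in[0,1]$ and $1\le q\le n$,*

$$\sum_{(i_1,\dots,i_q)}y_{i_1}\cdots y_{i_q}\,D_{\{i_1,\dots,i_q\}}\ \ge\ \Big(\sum_iy_i-\nu-q+1\Big)_+^q,$$

*where the sum is over ordered tuples of distinct indices.*

*Proof.* Fix $J$ with $|J|\le q-1$, and let $H=I+\sum_{i\notin J}A_i$. For $i\notin J$, the eigenvalues of $H^{-1/2}A_iH^{-1/2}$ lie in $[0,1]$. Hence

$$\frac{D_{J\cup\{i\}}}{D_J}=\det(I-H^{-1/2}A_iH^{-1/2})\ge1-\operatorname{tr}(H^{-1}A_i).$$

Since $H\preceq I+A$,

$$\sum_{i\notin J}\operatorname{tr}(H^{-1}A_i)=d-\operatorname{tr}H^{-1}\le d-\operatorname{tr}(I+A)^{-1}=\nu .$$

It follows that $\sum_{i\notin J}y_iD_{J\cup\{i\}}\ge D_J\,(\sum_iy_i-\nu-q+1)_+$. Apply this inequality to the sums over $i_q,\dots,i_1$ in turn. □

**Lemma 4.** *Let $h:\mathbb R^d\times\mathcal Z\to[0,1]$ be a fixed measurable function, where $\mathcal Z$ is the example space. Let $m(v)=\mathbb E_zh(v,z)$. With probability at least $1-3e^{-L}$,*

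$$\frac1n\sum_ih(v,z_i)-m(v)\le\frac\nu n+5\sqrt L\Big(\frac1{\sqrt n}+\frac G{n\sigma}\Big).$$

*Proof.* Put $\theta=G/(n\sigma)$ and $\kappa=n^{-1/2}+\theta$. We may assume $\kappa\sqrt L<1$, since otherwise the claim is trivial.

*Step 1: increasing one weight.* Let $X_i=-\langle\xi,g_i\rangle/(\sigma G)$ and $b_i=(X_i)_+$. The vector $g_i$ depends on $\xi$, so $X_i$ need not be Gaussian. Take $a=\mathbf 1+te_i$ with $t\ge0$. Increasing a weight cannot decrease the determinant, so

$$\frac{\pi_a(v)}{\pi_{\mathbf 1}(v)}\ge\frac{p(\xi+tg_i/n)}{p(\xi)}\ge\exp\big(t\theta X_i-t^2\theta^2/2\big).$$

The left side has expectation one. Chernoff's bound therefore gives $\Pr(b_i>x)\le e^{-x^2/2}$ for $x\ge0$, and integration gives $\mathbb Ee^{b_i^2/4}\le2$. By Jensen's inequality, $\bar b=\frac1n\sum_ib_i$ also satisfies $\mathbb Ee^{\bar b^2/4}\le2$. Thus

$$\Pr(\bar b>2\sqrt L)\le2e^{-L}. \tag{7}$$

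*Step 2: removing a block.* Let $q=\lceil\sqrt L/\kappa\rceil$. Since $1<\sqrt L/\kappa<\kappa^{-2}\le n$, we have $q\le n$ and $q\le2\sqrt L/\kappa$.

For $|J|=q$, let $\pi_{-J}$ be the density with weight zero on $J$ and weight one elsewhere. It does not depend on $(z_i)_{i\in J}$. Put $\widetilde m=m+1/n$. Integrating over these $q$ examples first gives

$$\mathbb E\left[\frac{\pi_{-J}(v)}{\pi_{\mathbf 1}(v)}\prod_{i\in J}\frac{h(v,z_i)}{\widetilde m(v)}\right]=\mathbb E_S\int\pi_{-J}(v)\prod_{i\in J}\frac{h(v,z_i)}{\widetilde m(v)}\,dv\le1. \tag{8}$$

On the other hand,

$$\frac{\pi_{-J}(v)}{\pi_{\mathbf 1}(v)}=D_J\,\frac{p(\xi-\frac1n\sum_{i\in J}g_i)}{p(\xi)}\ge D_J\,e^{-q^2\theta^2/2}\prod_{i\in J}e^{-\theta b_i}.$$

Set $y_i=h(v,z_i)e^{-\theta b_i}$ and $Y=\frac1n(\sum_iy_i-\nu-q+1)_+$. Sum (8) over the at most $n^q$ ordered tuples and apply Lemma 3. This yields

$$\mathbb E\big[(Y/\widetilde m(v))^q\big]\le e^{q^2\theta^2/2}.$$

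*Step 3: the tail bound.* Let $x=L/q+q\theta^2/2$. By Markov's inequality, $Y\le e^x\widetilde m(v)$ with probability at least $1-e^{-L}$. Since $Y\le1$, this implies $Y-\widetilde m(v)\le Y(1-e^{-x})\le x$. Using $y_i\ge h(v,z_i)-\theta b_i$, we obtain

$$\frac1n\sum_ih(v,z_i)-m(v)\le\frac\nu n+\theta\bar b+\frac Lq+q\Big(\frac1n+\frac{\theta^2}2\Big).$$

Outside the event in (7), the last three terms are at most $2\kappa\sqrt L$, $\kappa\sqrt L$ and $q\kappa^2\le2\kappa\sqrt L$, respectively. □

We can now reduce the analysis of Algorithm 1 to a bound on $\nu$.

**Lemma 5.** *Let $K\ge0$. Suppose that for all sufficiently small $\tau$,*

$$\Pr\big(\|\xi\|_*\le\varepsilon/8\ \text{ and }\ \nu>K\big)\le e^{-L}.$$

*If $n\ge240^2\,(G^2\Lambda\sqrt L/\varepsilon^2+GK/\varepsilon)$, then Algorithm 1 returns a lossless $\varepsilon$-conversion with probability at least $1-\delta$.*

*Proof.* Define $r(v)=v+\nabla F_\tau(w(v))$, which is a subgradient of $F_\tau+R$ at $w(v)$. Choose a measurable $u(v)$ with $\|u(v)\|\le1$ and $\langle u(v),r(v)\rangle=\|r(v)\|_*$. Consider the two test functions

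$$h_1(v,z)=\frac12-\frac{\langle u(v),\nabla f_\tau(w(v),z)\rangle}{2G},\qquad h_2(v,z)=\frac12-\frac{f_\tau(w(v),z)-f_\tau(c,z)}{2G\|w(v)-c\|},$$

with $h_2=1/2$ when $w(v)=c$. Both take values in $[0,1]$ because $\|\cdot\|\ge|\cdot|$. Neither depends on $S$.

The dual norm is 1-Lipschitz with respect to $|\cdot|$, so Gaussian concentration gives $\Pr(\|\xi\|_*>\varepsilon/8)\le e^{-L}$. Let $E_\tau$ be the event that $\|\xi\|_*\le\varepsilon/8$, that $\nu\le K$, and that the bound of Lemma 4 holds for both $h_1$ and $h_2$. Then $\Pr(E_\tau)\ge1-8e^{-L}=1-\delta$.

On $E_\tau$, the bound of Lemma 4 is at most

$$\frac Kn+5\sqrt{\frac Ln}+\frac{40G\Lambda\sqrt L}{n\varepsilon}\le\frac{\varepsilon}{16G},$$

because the condition on $n$ makes each term at most $\varepsilon/(48G)$.

Write $w_\tau=w(v)$. By (6), the bound for $h_1$ says that $\langle u(v),r(v)-\xi\rangle\le\varepsilon/8$. Hence $\|r(v)\|_*\le\varepsilon/4$. The subgradient inequality for $F_\tau+R$ and the triangle inequality then give

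$$\phi_\tau(w')+\frac\tau2|w'-c|^2\ge\phi_\tau(w_\tau)-\frac{3\varepsilon}4\|w'-w_\tau\|\qquad\text{for all }w'. \tag{9}$$

The bound for $h_2$ says that

$$F_\tau(w_\tau)-F_\tau(c)\le\widehat F_\tau(w_\tau)-\widehat F_\tau(c)+\frac\varepsilon8\|w_\tau-c\|.$$

Comparing the empirical minimizer $w_\tau$ with $c$ gives

$$\widehat F_\tau(w_\tau)+\Psi(w_\tau)+\frac\varepsilon2\|w_\tau-c\|\le\widehat F_\tau(c)+\Psi(c)+\frac\varepsilon8\|w_\tau-c\|.$$

Adding the last two inequalities, we get

$$\phi_\tau(w_\tau)+\frac\varepsilon4\|w_\tau-c\|\le\phi_\tau(c). \tag{10}$$

It remains to remove the smoothing. Use the same $(S,\xi)$ for all $\tau=1/j$, $j\in\mathbb N$. By the reverse Fatou lemma, infinitely many of the events $E_{1/j}$ occur with probability at least $1-\delta$. Along these indices $w_\tau$ is bounded, by (10) and $\inf\phi>-\infty$. Let $w_0$ be a limit point.

The convergence $f_\tau\to f$ is uniform, and $\Psi$ is lower semicontinuous. Passing to the limit in the minimizing property of $w_\tau$ shows that $w_0$ minimizes (2). Passing to the limit in (9) and using Lemma 1(i) gives $\operatorname{Res}(w_0)\le\varepsilon$. Passing to the limit in (10) and using (3) gives $\phi(w_0)\le\phi(\bar w)$.

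Finally, the set of minimizers of (2) is $\partial\Phi^*(\xi)$, where $\Phi$ is the objective in (2) without the tilt. The subdifferential of a proper convex function has at most one element outside a Lebesgue null set [23, Theorem 25.5]. Since $\xi$ has a density and is independent of $\Phi$, we have $\widetilde w=w_0$ almost surely on this event. □

**Proof of Theorem 1.** Here $R(w)=\sum_jR_j(w_j)$ is separable, so $Q$ is diagonal. If $v_j$ lies in the interior of $\partial R_j(t)$ for some $t$, then the $j$th coordinate of $w(\cdot)$ is locally constant, and $Q_{jj}=0$.

Suppose $\|\xi\|_\infty\le\varepsilon/8$. By (6), $v=\xi-g$, where $g=\nabla\widehat F_\tau(w(v))$ satisfies $|g|\le G$. With $s$ as in (3),

$$\partial R_j(c_j)\supseteq[s_j-\varepsilon/2,\ s_j+\varepsilon/2].$$

So $Q_{jj}\ne0$ requires $|v_j-s_j|\ge\varepsilon/2$, and hence $|g_j+s_j|\ge3\varepsilon/8$. Since $|g+s|\le3G$, we obtain $\operatorname{rank}Q\le64G^2/\varepsilon^2$.

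Now suppose in addition that $\beta\ge\varepsilon$, and take $\tau\|c\|_\infty\le\varepsilon/8$. Then

$$\partial R_j(0)\supseteq[-\beta+5\varepsilon/8,\ \beta-5\varepsilon/8].$$

So $Q_{jj}\ne0$ requires $|g_j|\ge\beta-3\varepsilon/4\ge\beta/4$, and $\operatorname{rank}Q\le16G^2/\beta^2$.

By (4), the hypothesis of Lemma 5 holds with $K=\min\{d,\,64G^2/\max\{\varepsilon,\beta\}^2\}$. The theorem follows because $\Lambda\sqrt L=\mathcal O(\log(2d/\delta))$. □

The proof takes no union bound over supports. The dimension enters the first term only through the largest coordinate of $\xi$. If $\varepsilon\le\beta^2/G$ or $\varepsilon\le G/d$, the second term is at most $G^2/\varepsilon^2$ and is absorbed by the first.

### 4.2 Sparse Learning with Arbitrary Regularizers

We now drop separability and use the structure of the individual losses. Let $\mathcal K_z$ be the closed convex hull of all subgradients of $f(\cdot,z)$ at all points, and define

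$$W=\sup_z\ \mathbb E_\zeta\sup_{g\in\mathcal K_z}\langle\zeta,g\rangle .$$

The width is computed for one example at a time. It can be small even when the subgradients of different examples span $\mathbb R^d$.

**Theorem 2.** *For every regularizer and norm allowed in Section 3, if*

$$n\ge C\,\frac{G\Lambda\,(W+G\sqrt L)}{\varepsilon^2},$$

*then Algorithm 1 returns a lossless $\varepsilon$-conversion of $\bar w$ with probability at least $1-\delta$.*

We need the following inequality for the Wills functional.

**Lemma 6 (McMullen [21], Vitale [22]).** *For every nonempty compact convex set $\mathcal K\subset\mathbb R^d$,*

$$\mathbb E\exp\Big(\sup_{g\in\mathcal K}\big[\langle\zeta,g\rangle-\tfrac12|g|^2\big]\Big)\le\exp\Big(\mathbb E\sup_{g\in\mathcal K}\langle\zeta,g\rangle\Big).$$

**Proof of Theorem 2.** Fix $S$ and let $\mathcal K=\frac1n\sum_i\mathcal K_{z_i}$. Support functions add, so $\mathbb E\sup_{g\in\mathcal K}\langle\zeta,g\rangle\le W$. Each $\nabla f_\tau(w,z)$ is an average of subgradients of $f(\cdot,z)$. Hence $\nabla\widehat F_\tau$ takes values in $\mathcal K$.

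Let $\bar p(x)=\sup_{g\in\mathcal K}p(x-g)$, and consider the weights $\mathbf 2=(2,\dots,2)$. Since $M_{\mathbf 2}(v)-M_{\mathbf 1}(v)\in\mathcal K$, we have $p(M_{\mathbf 1}(v))\le\bar p(M_{\mathbf 2}(v))$. By (5), and by Lemma 6 applied to $\mathcal K/\sigma$,

$$\begin{aligned}
\mathbb E\left[\frac{\det(I+2A)}{\det(I+A)}\,\Big|\,S\right]
&=\int p(M_{\mathbf 1}(v))\det(I+2A)\,dv\ \le\int\bar p(x)\,dx\\
&=\mathbb E\exp\Big(\sup_{g\in\mathcal K}\Big[\frac{\langle\zeta,g\rangle}\sigma-\frac{|g|^2}{2\sigma^2}\Big]\Big)\le e^{W/\sigma}.
\end{aligned}$$

Let $x_1,\dots,x_d\in[0,1]$ be the eigenvalues of $(I+A)^{-1}A$. The determinant ratio equals $\prod_j(1+x_j)$, which is at least $2^{\sum_jx_j}=2^\nu$. Markov's inequality gives

$$\Pr\big(\nu>2(W/\sigma+L)\big)\le e^{-L}.$$

Apply Lemma 5 with $K=16W\Lambda/\varepsilon+2L$, and use $\varepsilon\le G$ and $L\le\Lambda\sqrt L$. □

Two classes of losses have small width.

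- If $f(\cdot,z)$ depends on $w$ through $k$ linear forms, which may vary with $z$, then $\mathcal K_z$ lies in a $k$-dimensional ball of radius $G$. Thus $W\le G\sqrt k$. Linear prediction is the case $k=1$.
- If $f(\cdot,z)$ is a maximum of $N$ affine functions, as in structured prediction, then $W\le G\sqrt{2\log N}$.

Theorem 2 also covers the trace norm on $d_1\times d_2$ matrices. There the residual is measured in the spectral norm, and we may take $\omega=\sqrt{d_1}+\sqrt{d_2}$.

### 4.3 Sparse Learning in Two Phases

A lossless conversion inherits the objective bound of any first phase. For completeness, we combine it with weighted dual averaging. The analysis of that phase is standard; see [4], [5], [6].

---

**Algorithm 2.** Two-Phase Sparse Learning

1. For $t=1,\dots,T$, compute
$$w_t=\arg\min_w\ \sum_{i<t}i\langle\hat g_i,w\rangle+\frac{t(t+1)}2\Psi(w).$$
Then draw a fresh example $z'_t$ and take $\hat g_t\in\partial f(w_t,z'_t)$.
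2. Set $\bar w=\frac2{T(T+1)}\sum_tt\,w_t$.
3. **Return:** the output of Algorithm 1 on $\bar w$ and $n$ fresh examples.

---

**Theorem 3.** *Let $\Psi$ be $\lambda$-strongly convex with respect to $|\cdot|$, and let the hypotheses of Theorem 1 or Theorem 2 hold. With probability at least $1-2\delta$, the output of Algorithm 2 satisfies*

$$\phi(\widetilde w)-\phi(w_*)\le\frac{4G^2(1+2\log(1/\delta))}{\lambda(T+1)}\qquad\text{and}\qquad\operatorname{Res}(\widetilde w)\le\varepsilon .$$

*Proof.* Let $\mu_t=\min_w\sum_{i\le t}i(\langle\hat g_i,w\rangle+\Psi(w))$ and $\mu_0=0$. The function minimized by $w_t$ is $\lambda t(t+1)/2$-strongly convex, and its minimum is at least $\mu_{t-1}+t\Psi(w_t)$. Hence

$$\mu_t\ge\mu_{t-1}+t\big(\langle\hat g_t,w_t\rangle+\Psi(w_t)\big)-G^2/\lambda .$$

Sum over $t$ and bound $\mu_T$ by the value at $w_*$. Let $\Delta_t=\phi(w_t)-\phi(w_*)$, and let $\bar g_t\in\partial F(w_t)$ be the conditional mean of $\hat g_t$. By convexity,

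$$\sum_tt\Delta_t\le\frac{TG^2}\lambda+\sum_tZ_t,\qquad Z_t=t\langle\bar g_t-\hat g_t,\,w_t-w_*\rangle .$$

Take $\eta=\lambda/(2TG^2)$. Hoeffding's lemma and $|w_t-w_*|^2\le2\Delta_t/\lambda$ give

$$\mathbb E[e^{\eta Z_t}\mid\text{past}]\le e^{\eta^2t^2G^2|w_t-w_*|^2/2}\le e^{\eta t\Delta_t/2}.$$

Thus $\sum_tZ_t\le\frac12\sum_tt\Delta_t+\eta^{-1}\log(1/\delta)$ with probability at least $1-\delta$. Rearranging and applying Jensen's inequality proves the objective bound for $\bar w$. Theorem 1 or Theorem 2 completes the proof. □

For the elastic net with the $\ell_1$ norm and $\varepsilon<\beta$, Lemma 1 now describes the output. It omits every feature that all the reweighted population solutions omit, and it keeps every feature that they all keep. If these solutions share the support of $w_*$, that support is recovered exactly. Without such stability we do not claim that $\widetilde w$ is as sparse as $w_*$.

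**TABLE 1.** Sufficient batch sizes for the sup-norm residual, up to constants, with $\ell=\log(2d/\delta)$

| Convex $G$-Lipschitz loss | Regularizer | Batch size |
|---|---|---|
| Arbitrary | Separable | $G^2\ell/\varepsilon^2+G^3/\varepsilon^3$ |
| Arbitrary | Elastic net, $\varepsilon\le\beta^2/G$ | $G^2\ell/\varepsilon^2$ |
| Linear prediction | Closed convex | $G^2\ell/\varepsilon^2$ |
| Maximum of $N$ affine functions | Closed convex | $G^2(\ell+\sqrt{\ell\log N})/\varepsilon^2$ |

## 5 Lower Bound and Counterexample

We show that the leading term cannot be improved and that the tilt cannot be omitted. Part (i) is a standard two-point argument. Part (ii) adapts the idea of the counterexamples in [13], [14] to Algorithm 1.

**Theorem 4.** *Let $\|\cdot\|$ be the $\ell_1$ norm and let $\Psi$ be the elastic net.*

*(i) Let $\lambda>0$, $\beta\le G/4$, $\varepsilon\le G/20$ and $\delta<1/4$. Suppose a procedure receives $\bar w=0$ and $n$ examples, and attains $\operatorname{Res}\le\varepsilon$ with probability $1-\delta$ for every distribution of $G$-Lipschitz linear losses. Then*

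$$n\ge\frac{G^2\log(1/(4\delta))}{12\varepsilon^2}.$$

*(ii) Let $d=2$, $G=4$, $\lambda=1$, $\beta\le1/4$ and $\varepsilon\le1$. For every $n$ there is an instance on which Algorithm 1, run with $\bar w=0$ and $\xi=0$, always returns a point with $\operatorname{Res}\ge1/4$.*

*Proof.* (i) Let $f(w,z)=-Gzw_1$ with $z\in\{-1,1\}$. Consider the two distributions with $G\,\mathbb Ez=\beta+2\varepsilon$ and $G\,\mathbb Ez=\beta+5\varepsilon$. A residual of at most $\varepsilon$ forces $\lambda w_1\in[\varepsilon,3\varepsilon]$ in the first case and $\lambda w_1\in[4\varepsilon,6\varepsilon]$ in the second. So the procedure distinguishes the two distributions.

The two values of $\Pr(z=1)$ lie in $[1/2,3/4]$ and differ by $3\varepsilon/(2G)$. Their Kullback–Leibler divergence is therefore at most $12\varepsilon^2/G^2$. The Bretagnolle–Huber inequality [25] states that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12\exp(-12n\varepsilon^2/G^2)$.

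(ii) Let $z$ be uniform on $\{1,\dots,2n\}$. Choose numbers $b_z\in[1,2]$ that are linearly independent over $\mathbb Q$, and let $\chi(x)=\sqrt{1+x^2}$. For each multiset $S$ of size $n$, let $x_S>0$ solve

$$x+\chi'(x)+\beta+\frac\varepsilon2=\frac1n\sum_{z\in S}b_z .$$

The points $x_S$ are distinct. Let $\chi_S$ be the tangent line of $\chi$ at $x_S$. By strict convexity, there is $\eta>0$ such that $\chi_{S'}(x_S)+\eta<\chi(x_S)$ whenever $S'\ne S$. Define the convex 4-Lipschitz loss

$$f((x,y),z)=-b_zx+\max\Big\{\chi(x),\ \max_{S'\not\ni z}\big[\chi_{S'}(x)+\eta-y\big]\Big\}.$$

The anchor is $c=0$. Suppose the observed sample is $S$. For $z\in S$, only the branch $\chi$ is active near $(x_S,0)$. Thus $(x_S,0)$ satisfies the optimality conditions of (2) with $\xi=0$, and it is the unique minimizer.

For $z\notin S$, only the branch indexed by $S$ is active near this point. So $F$ is differentiable there, and $\partial_yF=-\Pr(z\notin S)\le-1/2$. The residual is at least $1/2-\beta\ge1/4$. □

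When $\delta\le\min\{1/8,1/d\}$, part (i) matches the term $G^2\log(2d/\delta)/\varepsilon^2$ up to a constant. The second and third rows of Table 1 are then minimax optimal in the parameter range of part (i).

## 6 Conclusion

We have given a sparse online-to-batch conversion for convex Lipschitz losses without smoothness, the case left open in [1]. With high probability it does not increase the objective, and its output exactly solves a slightly perturbed population problem. For the sup-norm residual, the batch size is logarithmic in the dimension when the regularizer is separable or the loss is a linear prediction loss.

Three limitations remain. The conversion stores its batch and needs an exact solution of (2), so it costs more than a proximal gradient step. For arbitrary losses and $\varepsilon>\beta^2/G$, our upper and lower bounds can differ by a factor of up to order $G/\varepsilon$. Finally, we do not know whether logarithmic dependence on $d$ is possible when the loss and the regularizer are both arbitrary.
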